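# Polynomial-Time Synthesis of Strict Barrier Certificates on Bounded Planar Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most permissive barrier-certificate conditions constrain Lie derivatives only on the zero set of the certificate. They are non-convex, and the known complete procedures for them have time bounds exponential in the number of unknown coefficients. We show that this cost can be avoided for planar polynomial systems on compact semi-algebraic domains, if the output may have polynomially larger degree. Given $d$ and $\gamma$, our deterministic algorithm runs in time polynomial in the size of the system, $d$ and $\log(1/\gamma)$. It returns a strict barrier certificate with rational coefficients whenever one of degree $d$ and margin $\gamma$ exists. The vector field may be stiff and may have degenerate equilibria and cycles. As a consequence, safety can be proved in time polynomial in the sizes of the system and of any rational invariant barrier certificate whose zero set contains no trajectory meeting the domain. That certificate need not be known. The algorithm constructs polynomially many curves transversal to the flow, and we prove that every barrier of the given degree and margin can be deformed onto them.

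## 1 Introduction

Safety-critical control systems are commonly modelled by ordinary differential equations, and verifying them requires showing that no trajectory ever reaches an unsafe state. A barrier certificate [21] reduces this task to finding one function. Its zero set separates the initial states from the unsafe ones, and the flow crosses it in one direction only.

The difficulty lies in the search. Convex conditions [9, 14, 21, 24] can be solved by semidefinite programming, but they constrain the certificate on the whole domain and miss simple proofs. Wang, Chen, Xue, Zhan and Katoen [26] introduced the invariant barrier-certificate condition, which characterizes inductive invariance exactly. They attack it through bilinear matrix inequalities, using difference-of-convex programming. Their completeness guarantee comes from bisecting the coefficient space, which may take exponentially many steps. The challenge that motivates their work, to combine a very weak condition with efficient synthesis, is thus left without a polynomial time bound.

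We give such a bound for planar systems on compact domains. Sixteen of the twenty-four benchmarks in [26] are of this kind.

Suppose that some polynomial of degree $d$, with arbitrary real coefficients, satisfies the strict non-convex barrier condition with margin $\gamma$. Our algorithm then finds a strict polynomial certificate in time polynomial in the input size, $d$ and $\log(1/\gamma)$ (Theorem 2). The degree and coefficients of the vector field are part of the input, and nothing is assumed about its dynamics. For comparison, exhaustive search over coefficients is exponential in $d^2\log(1/\gamma)$, and a uniform state-space grid is exponential in $\log(1/\gamma)$.

The guarantee extends to robust semi-algebraic invariants, and to rational invariant barrier certificates with tangencies of any finite order (Corollary 1).

The result has three further limits. It does not cover certificates whose zero set contains a whole trajectory meeting the domain, such as an equilibrium. The output can have degree larger than $d$, so we do not decide feasibility of a fixed template. Finally, the exponents are large, and the algorithm has not been implemented.

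Proofs are collected in Appendix A.

## 2 A Bird's-Eye Perspective

**Example 1.** Let $\rho=x^2+y^2$, $0<\theta\le 1/8$ and $g=(\rho-\frac12)^2-\theta^2$. On the unit disc consider
$$\dot x=-y+xg,\qquad \dot y=x+yg,$$
with initial set $\{\rho\le\frac14\}$ and unsafe set $\{\frac34\le\rho\le 1\}$. Trajectories move outward except in an annulus of width about $\theta$. The quadratic $(\rho-\frac12)/3$ is a strict certificate with margin $\theta^2/10$.

The convex conditions $\mathcal LB\le\lambda B$ of [14, 21] need degree $\Omega(1/\theta)$ here, which is exponential in the bit length of $\theta$. Indeed, averaging over rotations lets us assume $B=b(\rho)$. If $\lambda<0$, then $B$ is unbounded along a backward trajectory from the unsafe set. If $\lambda>0$, it is unbounded along some forward trajectory from the initial set. Both trajectories stay in the disc, so $\lambda=0$. Then $b$ passes from its minimum to its maximum on $[\frac14,\frac34]$ within $[\frac12-\theta,\frac12+\theta]$, and Bernstein's inequality gives the bound.

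Our algorithm handles this example in time polynomial in $\log(1/\theta)$. It has four steps.

**1) Cut the domain into cells.** Polynomially many curved cells suffice. In each, orbits can be followed to exponential precision, and the flow maps an entry arc monotonically onto an exit arc.

**2) Read a barrier as monotone inequalities.** A degree-$d$ barrier crosses polynomially many cell edges. Transversality forces inequalities $\sigma_i(p_{i-1})\le p_i$ between consecutive crossing points.

**3) Slide the crossing points.** Each can be moved to an iterate of an edge endpoint, or of an approximate fixed point of a return map. Orbits do not cross, so there are only polynomially many such candidates.

**4) Assemble a certificate.** We join candidates by transversal paths and find an invariant by graph search. Rational approximation then turns the invariant into one polynomial.

## 3 Mathematical Foundations

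**Notation.** Write $\varphi_t$ for the flow of $f$ and $\mathcal LB=\langle\nabla B,f\rangle$ for the Lie derivative. Let $\|B\|$ be the sum of the absolute values of the coefficients of $B$, and $A^\varepsilon$ the open $\varepsilon$-neighbourhood of a set $A$. Polynomials are encoded densely, with rational coefficients in binary. Semi-algebraic sets are given by quantifier-free formulas, and functions by their graphs. *Size* means encoding length.

**Safety problems.** A problem consists of $f\in\mathbb Q[\mathbf x]^n$ and compact semi-algebraic sets $X_0,X_u\subseteq X\subseteq[-1,1]^n$. It is *safe* if no trajectory inside $X$ leads from $X_0$ to $X_u$. Its size is denoted by $s$. The dimension $n$ is fixed throughout.

**Definition 1 (Strict certificate).** A polynomial $B$ is a *strict certificate* if $B<0$ on $X_0$, $B>0$ on $X_u$, and $\mathcal LB<0$ on $X\cap\{B=0\}$. A real polynomial $B$ is a *$(d,\gamma)$-certificate* if $\deg B\le d$, $\|B\|\le1$, and
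$$B\le-\gamma\ \text{ on }X_0,\qquad B\ge\gamma\ \text{ on }X_u,\qquad \mathcal LB\le-\gamma\ \text{ on }X\cap\{|B|\le\gamma\}.$$

A strict certificate proves safety. By compactness, it becomes a $(d,\gamma)$-certificate for some $\gamma>0$ after scaling.

**Definition 2 (Invariant barrier certificate [26]).** A polynomial $B$ is an *invariant barrier certificate* if $B\le0$ on $X_0$, $B>0$ on $X_u$, and $\{B\le0\}$ is forward invariant. We call it *nondegenerate* if it does not vanish identically along the trajectory through any point of $X$.

In [26], invariance is expressed by an equivalent condition on higher Lie derivatives.

**Definition 3 (Robust invariant).** Let $0<\delta\le1$. A closed semi-algebraic set $S$ is a *$\delta$-robust invariant* if $X_0\subseteq S$, $S\cap X_u^\delta=\emptyset$, and, for every constant vector $u$ with $|u|\le\delta$, no trajectory of $f+u$ inside $X^\delta$ leaves $S$.

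**Computational tools.** "Compute" always means in polynomial time. A *tolerance* is a number $2^{-L}$, where $L$ is polynomially bounded and can be computed. As an input it counts as $L$ bits. We write $\varepsilon\ll1$ for a tolerance chosen small enough in terms of everything constructed before it.

- **(T1)** With boundedly many variables and quantifiers, quantifier elimination and cylindrical algebraic decomposition (CAD) take polynomial time [2]. We call the sets of a CAD *pieces*.
- **(T2)** By root bounds, a positive number defined by such a formula lies between a tolerance and its inverse.
- **(T3)** Let $J_i$ be boundedly many intervals. Let $F$ be holomorphic and bounded by $1$ on the product of the discs of radii $2|J_i|$ about their midpoints. Interpolation at $k$ Chebyshev points per variable, endpoints included, approximates $F$ and $|J_i|\partial_iF$ on $\prod J_i$ within $O(2^{-k})$. The interpolation operator has norm $O(\log k)$ per variable [25]. Both facts survive fine rounding of the nodes.

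Each proof uses boundedly many successive rounds of (T1) and of choices of tolerances.

## 4 From the Flow to Monotone Maps

In Sections 4 and 5, $n=2$ and $f=(P,Q)$. The input includes $d$ in unary and a tolerance $\gamma\le1$.

Compute a power of two $M\ge1$ that bounds $|f|$, $|Df|$, $|\nabla B|$ and $|\nabla\mathcal LB|$ on $[-3,3]^2$ whenever $\deg B\le d$ and $\|B\|\le1$. Put $\gamma_1=\gamma/(8M)$ and $\varepsilon_0=\gamma/(128M^2)$. Every $(d,\gamma)$-certificate $B^*$ then satisfies
$$
\begin{gathered}
B^*<-\gamma/2\ \text{ on }X_0^{10\varepsilon_0},\qquad B^*>\gamma/2\ \text{ on }X_u^{10\varepsilon_0},\\
\mathcal LB^*\le-\gamma/2\ \text{ and }\ |f|\ge4\gamma_1\ \text{ on }X^{10\varepsilon_0}\cap\{|B^*|\le\gamma/2\}.
\end{gathered}\tag{1}
$$

### 4.1 Following Orbits

A curve $\omega$ is *positive* if $\det(f(\omega),\omega')>0$, so that $f$ points to its right. A continuous semi-algebraic path is *$\mu$-positive* if $\det(f(\omega),\omega')\ge\mu|\omega'|$ wherever $\omega'$ exists. A *family* of paths is a semi-algebraic family with boundedly many real parameters.

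**Lemma 1 (Patches).** One can compute a cover of $\{z\in[-2,2]^2:|f(z)|\ge\gamma_1\}$ by open semi-algebraic *patches*, on each of which $P$ or $Q$ has no zero, with the following property. Given a patch and any tolerance $\varepsilon$, one can compute a tolerance $\mu$ and a family of $\mu$-positive paths such that every orbit segment in the patch, traversed in either direction, is uniformly within $\varepsilon$ of a member.

The patches do not depend on $\varepsilon$. This matters because the precision is chosen later, in terms of the cells.

### 4.2 Cells and Transition Bounds

**Lemma 2 (Cells).** One can compute a compact set $D$ with $X^{\varepsilon_0}\subseteq D\subseteq X^{3\varepsilon_0}$, and disjoint open *cells* in $D$, all semi-algebraic, such that:

1. The closure of the part of $D$ outside the closed cells lies in $(X_0\cup X_u)^{3\varepsilon_0}\cup\{|f|<4\gamma_1\}$.
2. Cell boundaries consist of *vertices* and *edges*. An edge is an open analytic arc, monotone in both coordinates and transversal to $f$. Each side of it is a single cell, a part of $D$ outside the cells, or the exterior of $D$.
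3. The closure of a cell $c$ is a Jordan domain inside a patch. The set $N_c=c+(-\varepsilon_0/4,\varepsilon_0/4)^2$ is simply connected and misses $(X_0\cup X_u)^{\varepsilon_0}$, and $|f|\ge\gamma_1$ on it.
4. The edges where $f$ enters $c$ form one *entry arc*, and the others form one *exit arc*. Orient both positively. With finitely many exceptions, the orbit segments crossing $c$, called *chords*, join $p$ to $T_c(p)$, where $T_c$ is an increasing homeomorphism from the entry arc to the exit arc.

Parametrize each closed edge positively by $[0,1]$, affinely in the appropriate function $\pm x\pm y$. This parametrization is $8$-Lipschitz. An arc with $m$ edges is then identified with $[0,m]$.

The maps $T_c$ are generally transcendental and can be extremely ill-conditioned. We replace them by upper bounds that are witnessed by positive paths.

**Lemma 3 (Transition bounds).** Let $\varepsilon\ll1$ and $\kappa=\varepsilon/8$. One can compute a tolerance $\mu$ and, for each cell $c$ and each $T\in\{T_c,T_c^{-1}\}$, a nondecreasing semi-algebraic function $\sigma$ with the following properties. Its Lipschitz constant is at most the inverse of a tolerance, and:

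- **(a)** If $T(p+\varepsilon)\le q-\varepsilon$, then $\sigma(p)+4\kappa\le q$.
- **(b)** Let $a,b$ be rational. Suppose that they lie on the source and target arcs of $T$ with $\sigma(a)\le b$, or on one arc with $a+\kappa\le b$. Then one can compute a $\mu$-positive path from $a$ to $b$ inside $N_c$.

## 5 Locating the Barrier

### 5.1 Barriers as Chains

For edge points $p,q$ of a cell $c$, write $p\prec_c q$ in the following three cases:

- *forward:* $p$ is an entry point, $q$ is an exit point, and $T_c(p+\varepsilon)\le q-\varepsilon$;
- *backward:* $p$ is an exit point, $q$ is an entry point, and $T_c^{-1}(p+\varepsilon)\le q-\varepsilon$;
- *lateral:* both lie on the same arc, and $p<q$.

This relation is transitive and irreflexive, since $T_c$ is increasing.

Given $N$ and $r$, a *chain* is a linear or cyclic sequence of at most $N$ steps $p_{i-1}\prec_{c_i}p_i$ such that:

- consecutive points lie on different edges;
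- each $p_i$ has parameter distance at least $r$ from the ends of its edge;
- $c_i$ and $c_{i+1}$ lie on opposite sides of that edge;
- a linear chain starts and ends on edges in $\partial D$.

A *realization* chooses a point $a_i$ on the closed edge of each $p_i$, and joins $a_{i-1}$ to $a_i$ by a $\mu$-positive path in $N_{c_i}$.

**Lemma 4 (Separating chains).** One can compute a polynomially bounded $N$ and a tolerance $r$ such that the following holds for $\varepsilon\ll1$. If a $(d,\gamma)$-certificate exists, then there is a finite set of chains, every realization $C$ of which admits a locally constant function $\chi:\operatorname{int}D\setminus C\to\mathbb Z$ with these properties:

- $\chi=1$ on $X_0^{\varepsilon_0}$ and $\chi=0$ on $X_u^{\varepsilon_0}$;
- $\chi$ does not decrease when an arc of $C$ is crossed in the direction of $f$.

Fix such $N$, $r$ and $\varepsilon\le r/10$, and apply Lemma 3.

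### 5.2 Polynomially Many Candidates

Cyclic chains require solving an inequality for a long composition. Its algebraic degree may be exponential, but monotonicity keeps its approximate complexity polynomial.

**Lemma 5 (Composition).** Let $h_1,\dots,h_k:[0,1]\to[0,1]$ be nondecreasing, semi-algebraic and $K$-Lipschitz, with $K\ge2$. A piecewise polynomial within $\kappa$ of $h_k\circ\dots\circ h_1$ can be found in time polynomial in their total size, $\log K$ and $\log(1/\kappa)$.

**Lemma 6 (Candidates).** One can compute a set of rational *candidate* parameters on the closed edges such that every chain has a realization by paths from Lemma 3(b) between candidates.

## 6 Synthesis and Completeness

The last ingredient works in any fixed dimension.

**Theorem 1 (One polynomial suffices).** Given a safety problem in fixed dimension, a tolerance $\delta$ and a $\delta$-robust invariant $S$, a rational strict certificate can be found in time polynomial in $s$, the size of $S$ and $\log(1/\delta)$.

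**Algorithm 1.** *Input:* a planar safety problem, $d$ and $\gamma=2^{-L}$.

1. Compute the cells, transition bounds and candidates.
2. For each cell and each ordered pair of candidates on its boundary to which Lemma 3(b) applies, compute the path. Let $\mathcal K$ be the union of these paths.
3. Compute a CAD adapted to $D$, $\mathcal K$, $X_0^{\varepsilon_0}$ and $X_u^{\varepsilon_0}$. For each arc separating open pieces $F,F'\subseteq D$, draw an arrow $F\to F'$, unless the arc lies in $\mathcal K$ and $f$ crosses it from $F'$ into $F$.
4. Let $S$ be the closure of the union of the open pieces reachable from those in $X_0^{\varepsilon_0}$. If $S$ meets $X_u^{\varepsilon_0}$, return $\bot$.
5. Apply Theorem 1 to $S$ with $\delta=\min(\varepsilon_0,\mu/2)$, and return the result.

**Theorem 2 (Polynomial-time synthesis).** On a planar safety problem of size $s$, Algorithm 1 runs in deterministic time $(s+d+\log(1/\gamma))^{O(1)}$. Every polynomial it returns is a rational strict certificate. If a $(d,\gamma)$-certificate exists, it does not return $\bot$.

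Tangencies of finite order can be removed at polynomial cost.

**Lemma 7.** In fixed dimension, a nondegenerate rational invariant barrier certificate of size $\ell$ yields a rational strict certificate of size $(s+\ell)^{O(1)}$.

**Corollary 1.** There is a procedure that receives only a planar safety problem, and returns a strict certificate in time $(s+\ell)^{O(1)}$ whenever one of the following exists:

1. a rational strict certificate of size $\ell$;
2. a nondegenerate rational invariant barrier certificate of size $\ell$;
3. a $2^{-\ell}$-robust semi-algebraic invariant of size at most $\ell$.

## 7 Related Work

The strict condition goes back to Prajna and Jadbabaie [21]. Liu, Zhan and Zhao [16] characterized semi-algebraic invariance and obtained complete synthesis by quantifier elimination. The closest work is [26], whose branch-and-bound method finds a valid parameter when a neighbourhood of it is valid. Unlike ours, these two methods work in every dimension and stay within the template, but they have no polynomial time bound. Wu et al. [27] prove completeness of semidefinite encodings relative to the convex exponential condition.

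Bournez [7, Proposition 47] shows that existence of a robust certificate is decidable in polynomial time when both the dimension and the degree are fixed. Theorem 2 lets the degree grow. Robustness also underlies the grid method of [22], the termination results of [11] and Ratschan's converse theorem [23]. These do not give time polynomial in the logarithm of the margin.

Monotone edge-to-edge maps and their fixed points are the basis of reachability algorithms for planar piecewise constant systems [1, 17]. Graph search over regions with transversal boundaries appears in [5]. We use both ideas. For polynomial fields, one must also construct few cells, control stiffness, and approximate nonlinear return maps.

The form of the input matters. Finding approximate cycles is PSPACE-complete for planar fields given by circuits with sign gates [20]. In higher fixed dimension, there are PSPACE-complete families of robust safety problems for polynomial fields [7, Theorem 20].

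Several tools in the appendix have established origins. Logarithmic subdivision into analytic charts follows Yomdin [28]; see also [4]. Lemma 5 uses the classical distortion argument of one-dimensional dynamics, and the itinerary count in Lemma 6 is the one familiar from interval exchanges. Lemma 7 uses the variation-diminishing property of log-concave kernels [13]. The approximation lemma behind Theorem 1 builds on Newman's construction [19] and on rational partitions of unity [10]; see [6, 18] for related approximation results. Passing from a rational approximant to the sign of its numerator is an idea from [3].

## 8 Conclusion

On compact planar domains, the non-convex strict barrier condition admits synthesis in time polynomial in the system size, the degree and the logarithm of the inverse margin, at the price of a polynomial increase in degree. The same algorithm covers nondegenerate rational invariant barrier certificates.

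Two planar questions are left open here. The first is whether certificates passing through equilibria or containing invariant curves can be handled in polynomial time. The second is whether robust safety is decidable in polynomial time when no small certificate exists.

## Appendix A. Proofs of Lemmas and Theorems

**Lemma 8 (Piecewise polynomial approximation).** Given a semi-algebraic function $W$ from a fixed cube to $[-1,1]$ and a tolerance $\varepsilon$, one can compute a piecewise polynomial, with semi-algebraic parts, that is within $\varepsilon$ of $W$ outside a set of volume at most $\varepsilon$.

*Proof.* We use induction on the dimension. In dimension zero, round an algebraic number. Otherwise write points as $(\mathbf x,t)$, and take $k$ with $2^{-k}\le\varepsilon/4$.

On each open piece of a suitable CAD, $W$ is a simple root of a polynomial $G(\mathbf x,t,w)$. Implicit differentiation gives $\partial_t^jW=G_j/G_w^{2j-1}$, where $G_j$ has size polynomial in $j$ and the size of $G$. We can therefore refine the CAD so that $\partial_t^{k+1}W$ has constant sign on each open piece $\{a(\mathbf x)<t<b(\mathbf x)\}$.

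Put $w(\mathbf x,\tau)=W(\mathbf x,a+\tau(b-a))$ and $\Delta=\min(\tau,1-\tau)$. Take $k$-th differences on both sides of $\tau$. The mean value theorem and the monotonicity of $\partial_\tau^kw$ give $|\partial_\tau^kw|\le(2k/\Delta)^k$.

For $\nu\ll1$, split $[\nu,1-\nu]$ into $O(\log(1/\nu))$ intervals, each at most $1/20$ as long as its distance from $\{0,1\}$. On each, interpolation at $k$ rational nodes $\tau_j$ has error at most $(e/10)^k$.

Discard the points with $b-a<\nu$ or $\tau\notin[\nu,1-\nu]$. The interpolant is a polynomial expression in $t$ and the bounded semi-algebraic functions $w(\cdot,\tau_j)$, $a$ and $\nu/(b-a)$ of $\mathbf x$. Extend these by zero, approximate them by induction with a much smaller tolerance, and substitute. The common refinement of the partitions has polynomial size by (T1). ∎

### Proof of Lemma 1

We cover the set where $|P|\ge\gamma_1/2$. Exchanging coordinates handles the rest, since we construct paths crossing the flow in both senses. Let $\eta>0$ be a small absolute constant.

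*Step 1: charts.* Call $F$ *$\vartheta$-flat* on a set if $|F(z)-F(z')|\le\eta(|F(z)|+\vartheta)$ for all $z,z'$ in it. A *chart* is a map
$$\psi(u,v)=\bigl(x_0+h_1u,\ y_0(x_0+h_1u)+h_2v\bigr),$$
with $y_0\in\mathbb Q[x]$, $x_0\in\mathbb Q$ and rational $h_1,h_2>0$. Its patch is $\psi((-\eta,\eta)^2)$. Put $P_1=PQ_y-QP_y$. We first cover $[-2,2]^2$ by patches such that $P\circ\psi$ and $P_1\circ\psi$ are $\gamma_1^2$-flat on the complex unit bidisc.

Choose polynomially many levels, equally spaced near zero and geometrically spaced beyond $\pm\gamma_1^2$. Take a CAD adapted to these level sets of $P$ and $P_1$. With suitable spacing and $\nu\ll1$, both polynomials are flat, with $\eta/50$ in place of $\eta$, on the $10\nu$-neighbourhood of each piece.

Refine the base so that the height of each band is either at most $\nu$ or within a factor two of a constant. By Lemma 8, the bounding graphs are within $\nu$ of piecewise polynomials, except over polynomially many rational intervals of length at most $3\nu$.

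Away from those intervals, each band is covered by two boxes of the form $\{x\in J,\ |y-y_0(x)|\le h_2\}$, one along each bounding graph. Over an exceptional interval, thicken the pieces of one vertical fibre to rectangles. Every box lies in the $10\nu$-neighbourhood of a piece.

In the coordinates of a box, $P$ and $P_1$ have polynomially bounded degree $k$. By Bernstein's inequality, their deviation from a constant at most doubles on a complex neighbourhood of radius $\Omega(k^{-2})$ of the real square. Subdividing each box polynomially many times gives the required charts, with $h_1\le1$.

Keep the charts whose patches meet $\{|P|\ge\gamma_1/2\}$. On their bidiscs, $P$ is constant up to a factor $1+O(\eta)$. Subdivide once more, in $u$ alone and by the same argument, so that the univariate polynomial $(Q-y_0'P)(\psi(u,0))$ is $h_2\gamma_1$-flat on the unit disc.

Orbits now satisfy $dv/du=G(u,v)$, where
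$$G=\frac{h_1}{h_2}\Bigl(\frac QP-y_0'\Bigr)\circ\psi,\qquad G_v=h_1\frac{P_1}{P^2}\circ\psi .$$
Put $G_0=G(0,0)$ and $\Lambda=G_v(0,0)$. For small $\eta$, flatness gives, on the unit bidisc,
$$|G_v-\Lambda|\le\frac{1+|\Lambda|}{1000},\qquad |G(u,0)-G_0|\le\frac{1+|G_0|}{1000}.\tag{2}$$

*Step 2: a holomorphic flow.* Call the chart *stiff* if $|\Lambda|\ge1$ and $|G_0|\le|\Lambda|/100$. Define a rescaled field $V$ and a constant vector $\mathbf n$ as follows.

- In a stiff chart, $V=-\operatorname{sgn}(\Lambda)(1,G)$ and $\mathbf n=(0,1)$.
- Otherwise, $V=(1,G)/(1+|\Lambda|+|G_0|)$. Take $\mathbf n=(0,1)$ if $|G_0|\le1$, and $\mathbf n=(1,0)$ if $|G_0|>1$.

In the second case $|\Lambda|\le\max(1,100|G_0|)$. Hence (2) gives $|\det(V,\mathbf n)|\ge1/204$ on $(-2\eta,2\eta)^2$ in every case. In particular, an orbit segment in the patch lasts at most $408\eta\le1/100$ units of $V$-time.

Let $\beta\ll1$, and let $\Phi$ be the flow of $V\pm\beta\mathbf n$, with either sign. We claim that $\Phi_t(u,v)$ is holomorphic, with values in the unit bidisc, for
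$$|u|,|v|<3/4,\qquad |t|<1/10,\qquad|\arg t|<\pi/4.\tag{3}$$
In a non-stiff chart the components of the field are bounded by $2$, so this holds on the whole time disc. In a stiff chart, $u$ moves at unit speed. Along any ray of the sector, (2) gives
$$\frac{d|v|}{d|t|}\le|\Lambda|\Bigl(\frac1{50}-0.7|v|\Bigr).$$
Thus every disc $|v|\le\rho$ with $1/20\le\rho<1$ is forward invariant, which proves the claim.

Consider a real segment of $V$ in the patch. The $\Phi$-orbit with the same start stays within $O(\beta)$ of it. This follows from Gronwall's inequality in the non-stiff case, and from contraction in $v$ in the stiff case. Along that orbit,
$$\det(V,\partial_t\Phi)=\pm\beta\det(V,\mathbf n).$$
So one sign gives a positive curve when traversed forward, and the other when traversed backward. After applying $\psi$, the margin of positivity is at least a tolerance.

*Step 3: computing the family.* Choose $t_0\ll1$, so that $\Phi$ is holomorphic on the full disc $|t|<10t_0$. Cover $[0,1/100]$ by $[0,t_0]$ and polynomially many consecutive intervals $[t,9t/8]$.

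By (3) and (T3), interpolation on the product of each interval with $[-\eta,\eta]^2$ approximates $\Phi$ in $C^1$ to any tolerance. Using the same node values at shared time endpoints makes the approximation continuous. It remains to compute those values. Taylor series do this in a non-stiff chart, and for $t\le t_0$ in a stiff one.

In a stiff chart, assume by reflection that $u$ increases. For $t\le1/50$ put
$$R_t=[-\tfrac18,\tfrac18-t]\times[-\tfrac18,\tfrac18].$$
Then $\Phi_t$ maps $R_{t+t'}$ into $R_{t'}$. Its first component is $u+t$, and its second is $1$-Lipschitz in $v$.

Suppose we have a degree-$k$ interpolant of $\Phi_t$ on $R_t$ with error $E$. Apply it twice at each node of $R_{2t}$, clamping $v$ to $[-\frac18,\frac18]$. Round the results and interpolate. This approximates $\Phi_{2t}$ with error $O(\log^2k)(E+2^{-k})$.

Start at $t_0$. After $J=O(\log(1/t_0))$ doublings the error is $(O(\log^2k))^{J+1}2^{-k}$, which is below any given tolerance for polynomially large $k$. An arbitrary time is handled by binary expansion in multiples of $t_0$ and one Taylor step.

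The family consists of the images under $\psi$ of these approximate orbits and their reversals, with the start and duration as parameters. Keep only the $\mu$-positive members, which is a first-order condition. ∎

### Proof of Lemma 2

Let $D_0$ be the closure of $X^{2\varepsilon_0}$. Let $Z$ be its compact subset where $|f|\ge2\gamma_1$ and the distance to $X_0\cup X_u$ is at least $2\varepsilon_0$. By (T2), the patches still cover $Z$ after being shrunk by some tolerance $\varepsilon_1$. Take a CAD adapted to $D_0$, $Z$ and the shrunken patches. Call its open pieces in $Z$ *free*.

Move the decomposition by a rational affine map $A$, such that $A$ and $A^{-1}$ displace points of $[-2,2]^2$ by less than $\min(\varepsilon_0,\varepsilon_1)/2$. We choose $A$ so that $f$ has only finitely many tangencies with each boundary arc of a moved free piece.

To do so, fix a point $z$ with tangent $\tau$ on each such arc. Let $A'$ be the linear part of $A$. Then $\det(f(Az),A'\tau)$ is a nonzero polynomial in the six coefficients of $A$. The product of these polynomials has polynomially bounded degree, so a small rational grid of polynomial size contains a point where none vanishes. The arcs are analytic and semi-algebraic, so this choice works.

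Put $D=A(D_0)$. The closure of each moved free piece lies in a patch. If $P$ has no zero there, cut the piece by vertical segments; otherwise use horizontal ones. Cut through all its vertices, all tangencies with $f$, and all isolated tangencies with a coordinate direction. The resulting open sets are the cells. All old vertices and all endpoints of cuts are vertices.

In the vertical case, a cell has the form $\{\alpha<x<\alpha',\ g_1(x)<y<g_2(x)\}$. Its neighbourhood $N_c$ has intervals as vertical fibres, and so is simply connected. The horizontal case is symmetric. Items 1–3 follow, using $M\varepsilon_0=\gamma_1/16$.

For item 4, assume $P>0$. The left side, if present, consists of entry edges, and the right side of exit edges. The top is entirely of one type, and so is the bottom. Hence there is one arc of each type. With the positive orientation, the entry arc runs clockwise and the exit arc counterclockwise.

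Every orbit leaves the cell in both time directions, since $P$ is bounded away from zero. Chords are disjoint, and only finitely many end at vertices. They therefore define an increasing bijection between cofinite subsets of the two arcs. It extends to a homeomorphism. ∎

### Proof of Lemma 3

*Short moves.* For $w\in N_c$, put $\Psi_w(a,t)=\varphi_t(w+af(w)^\perp)$, where $f^\perp=(-Q,P)$. On a bidisc whose radius is a tolerance, this map is holomorphic and $C^1$-close to its linear part. Choose that radius so that its real image lies within $\varepsilon_0/8$ of $w$. Since $\varepsilon\ll1$, the image of the half-size real square contains the ball of radius $20\varepsilon$ about $w$. The coordinate $a$ is a local first integral, and it increases along positive curves.

Put $\varepsilon'=\varepsilon/100$. Let $z<z'$ lie on one arc of $c$, with $\varepsilon'\le z'-z\le\varepsilon$. Between them is a subinterval of length $\varepsilon'/6$ at parameter distance at least $\varepsilon'/6$ from all vertices. By (T2), the edge is transversal there by at least a tolerance. Hence $a$ increases by at least a tolerance from $z$ to $z'$.

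Choose $\varepsilon''\ll1$. If $w,w'$ are within $\varepsilon''$ of $z,z'$, then $w'=\Psi_w(a,t)$ with $a$ at least a tolerance. The curve $\lambda\mapsto\Psi_w(\lambda a,\lambda t)$ joins $w$ to $w'$ inside $N_c$. The determinant of $f$ with its velocity is at least $a|f(w)|^2/2$.

Replace $\Psi_w$ by a Taylor polynomial of sufficiently high polynomial order, and adjust $(a,t)$ to hit $w'$. We obtain a family of $\mu$-positive *short moves* joining all such $w,w'$. Here and below we decrease the tolerance $\mu$ as needed.

*Moves along an arc.* Let $a+\kappa\le b$ lie on one arc. For each integer $j$ at distance less than $\varepsilon'$ from $[a,b]$, replace $[j-2\varepsilon',j+2\varepsilon']\cap[a,b]$ by a short move. The remaining subarcs stay $\varepsilon'$ away from the vertices, so they are $\mu$-positive by (T2). This proves (b) for points on one arc.

*The function $\sigma$.* Let $T:[0,m]\to[0,m']$. Apply Lemma 1 to the patch of $c$, with tolerance $\varepsilon''$. Let $\Gamma$ be the set of pairs $(a',b')\in[0,m]\times[0,m']$ that can be joined inside $N_c$ by a short move, a member of that family, and another short move. It can be computed by (T1). Define
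$$\sigma(a)=2\kappa+\min\Bigl\{m',\ \inf_{(a',b')\in\Gamma}\Bigl[b'+\frac{4m'}{\varepsilon}\max\bigl(0,a+\tfrac\varepsilon2-a'\bigr)\Bigr]\Bigr\}.$$
This function is semi-algebraic, nondecreasing and $(4m'/\varepsilon)$-Lipschitz.

For (a), choose a chord joining some $z\in[p+3\varepsilon/4,p+\varepsilon]$ to $T(z)$. Then $(z-\varepsilon/4,T(z)+\varepsilon/4)\in\Gamma$. Its penalty term vanishes at $a=p$, so
$$\sigma(p)\le2\kappa+q-3\varepsilon/4=q-4\kappa .$$

For (b), suppose $\sigma(a)\le b\le m'$. Some pair in $\Gamma$ makes the bracket smaller than $b-\kappa$. Hence $b'<b-\kappa$ and $a'>a+\varepsilon/4$. Find such a pair and its path by (T1). Add moves along the arcs from $a$ to $a'$ and from $b'$ to $b$. ∎

### Proof of Lemma 4

Let $B^*$ be a $(d,\gamma)$-certificate, and let $n_v\ge1$ bound the number of vertices. Choose $t\in(-\gamma/4,\gamma/4)$ at distance at least $\gamma/(8n_v)$ from every value of $B^*$ at a vertex. Also avoid the finitely many critical values of $B^*$ on edges, and its values at the ends of exceptional chords.

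By (1) and Lemma 2, $C^*=\{B^*=t\}\cap D$ is a smooth curve that meets only cells and their edges. Orient it positively, so that $\{B^*<t\}$ lies to its right. It crosses edges transversally, at parameter distance at least $\gamma/(64Mn_v)$ from their ends. Take $r$ below this number. Bézout's theorem gives a polynomial bound $N$ on the number of crossings. Neither $r$ nor $N$ depends on $B^*$.

A positive curve crosses a chord only from right to left. Hence no component of $C^*$ is a loop inside one cell. Each component is thus a cyclic sequence of passages through cells, or a linear sequence with ends on $\partial D$.

*Each passage from $p$ to $q$ through $c$ satisfies $p\prec_cq$.* The passage starts to the left of the chord at $p$ and remains there. So $p<q$ if the points lie on one arc. Otherwise $T(p)<q$, where $T$ is $T_c$ or $T_c^{-1}$.

In the latter case, suppose $T(p+\varepsilon)>q-\varepsilon$. By continuity, some chord joins points at parameter distance less than $\varepsilon$ from $p$ and $q$. At both its ends, $|B^*-t|\le8M\varepsilon$.

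The points $p,q$ lie on different edges, away from the vertices. By (T2), their Euclidean distance is at least a tolerance $r_1$ that is independent of $B^*$ and $\varepsilon$. The chord therefore takes time at least $r_1/(2M)$. By (1), $B^*$ drops along it by at least $\min(\gamma/8,\gamma r_1/(4M))$. This is a contradiction for $\varepsilon\ll1$.

*Reduction to chains.* Suppose a passage starts and ends on the same edge, at $p<q$. Deform it, within its closed cell, onto that edge. If the edge lies in $\partial D$, the passage is a whole component, and we discard it.

Otherwise its two neighbouring passages lie in the cell $c'$ on the other side, and $p\prec_{c'}q$. They are distinct, because $q\prec_{c'}p$ is impossible. By transitivity, the three passages merge into one step in $c'$. Repeating this produces chains.

*The function $\chi$.* Let $C$ be a realization of these chains. As oriented curves counted with multiplicity, $C-C^*$ is a sum of arcs in $\partial D$ and closed loops, each inside some $N_c$. The loops come from the deformations above, and from closing up each new path with the old one along its two edges.

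Each $N_c$ is simply connected and misses $(X_0\cup X_u)^{\varepsilon_0}$. The loops therefore have winding number zero about every point of that set. Subtract their winding numbers from the indicator of $\{B^*<t\}$. In $\operatorname{int}D$, this cancels the jumps across $C^*$. It creates a jump of $+1$ from left to right across each arc of $C$, counted with multiplicity. All these arcs are positive, so the resulting function is the required $\chi$. ∎

### Proof of Lemma 5

Put $H_j=h_j\circ\dots\circ h_1$, with $H_0$ the identity, and $\nu=\kappa K^{-k}/10$.

For each $i$, compute a squarefree polynomial $G_i(x,w)$, not divisible by $w$, that vanishes on the graph of $h_i'$ wherever $h_i'\ne0$. Let $\Sigma_i$ consist of $0$, $1$, the break points of $h_i$, and the real parts of the complex zeros of the discriminant, leading coefficient and constant coefficient of $G_i$ in $w$.

Let $x\in[0,1]$ have distance $\Delta\ge\nu$ from $\Sigma_i$. Either $h_i$ is constant on $(x-\Delta,x+\Delta)$, or $h_i'$ extends holomorphically and without zeros to the disc of radius $\Delta$ about $x$. In the latter case, root bounds give $\bigl|\log|h_i'|\bigr|\le A_0$ on the half-size disc, with $A_0$ polynomially bounded. The gradient estimate for harmonic functions then gives
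$$|h_i''/h_i'|=O(A_0/\Delta)\quad\text{on the disc of radius }\Delta/4.\tag{4}$$

Let $A$ be a large constant times $kA_0$. Starting from $[0,1]$, bisect each interval $I$ until one of the following holds:

1. $|H_j(I)|\le\nu$ for some $j\le k$;
2. $\operatorname{dist}(H_j(I),\Sigma_{j+1})\ge A|H_j(I)|$ for all $j<k$.

Each $H_j$ can be evaluated to any tolerance, since errors grow by at most $K^k$. The tests may be performed up to a factor two, which affects only constants.

Fix a bisection level, an index $j$ and a point of $\Sigma_{j+1}$. Consider the intervals that fail the first test and fail the second at this point. Their images under $H_j$ have disjoint interiors and length at least $\nu$. Each has length at least $1/A$ times its distance from the point. These distances grow geometrically, so there are $O(A\log(1/\nu))$ such intervals. There are $O(\log(1/\nu))$ levels, so the whole subdivision has polynomial size.

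In case 1, a constant approximates $H_k$ on $I$ within $\kappa$.

Otherwise, no $h_{j+1}$ is constant on $H_j(I)$. Let $y$ be the midpoint of $I$, and $U$ the disc of radius $2|I|$ about $y$. We show inductively that $H_j$ is holomorphic on $U$, with
$$\bigl|\log\bigl(H_j'/H_j'(y)\bigr)\bigr|\le j/k .$$
This bound puts $H_j(U)$ within $2e^2|H_j(I)|\le15|H_j(I)|$ of $H_j(y)$. By (4) and the second test, $\log h_{j+1}'$ varies there by $O(A_0/A)\le1/k$. This completes the induction.

Thus $|H_k|\le16$ on $U$, and (T3) gives the approximation on $I$. ∎

### Proof of Lemma 6

We describe forward steps. Backward steps are treated identically, with the entry and exit arcs exchanged. Let $\lceil\cdot\rceil$ and $\lfloor\cdot\rfloor$ denote rounding to the grid $\kappa\mathbb Z$.

Define a partial map $\Theta$ on pairs consisting of an edge and a grid point on it. For a point $a$ on an entry edge of $c$, compute $\lceil\sigma(a)\rceil$. If this lies in a half-open edge $[j,j+1)$ of the exit arc, return that edge and point. An *itinerary* is a sequence of edges visited by an orbit of $\Theta$.

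*There are few itineraries.* Let $E$ be the number of edges. The grid points following an itinerary $w=e_0\dots e_j$ form an interval. Let $I_w\subseteq e_j$ be the convex hull of their images under $\Theta^j$.

For fixed $j$ and $e_j$, these hulls can be ordered so that each ends no later than the next begins. This follows by induction: $\Theta$ is nondecreasing on the whole entry arc of a cell, and an edge is an exit edge of at most one cell.

For each exit edge, there is at most one pair of adjacent grid points across which $\lceil\sigma\rceil$ passes its upper end. Such a pair lies in at most one $I_w$ of length $j$. So increasing $j$ by one adds at most $E$ itineraries. There are therefore at most $E(j+1)$ itineraries of length $j$. Those of length at most $N$ can be listed by binary search.

*The candidates.* For consecutive edges $e_{i-1},e_i$ in a forward sequence, let $\sigma_i$ be the transition bound written in their local parameters. Put
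$$\theta_i=\max(0,\lceil\sigma_i\rceil),\qquad h_i=\min\bigl(1,\max(0,\sigma_i+\kappa)\bigr).$$
We take two kinds of candidates.

1. For every edge $e$, take the points $\Theta^j(e,0)$ with $0\le j\le N$.
2. For every itinerary $e_0\dots e_k$ with $e_k=e_0$ and $1\le k\le N$, compute $\widetilde H$ within $\kappa$ of $H=h_k\circ\dots\circ h_1$ by Lemma 5. Find the least grid point $y$ with $\widetilde H(y)\le y-\kappa$, if there is one. Take $y$ and its successive images under the $\theta_i$, as long as they lie in $[0,1]$.

*Realizing a run.* Consider consecutive forward steps $p_0,\dots,p_k$ of a chain. Lemma 3(a) and $p_i\ge r\ge3\kappa$ give
$$a\le p_{i-1}\quad\Longrightarrow\quad\sigma_i(a)\le\theta_i(a)\le h_i(a)\le p_i-3\kappa.\tag{5}$$
For a grid point $a\le p_{i-1}$, the value $\theta_i(a)$ is either zero or the $\Theta$-successor of $a$. Hence $a_0=0$ and $a_i=\theta_i(a_{i-1})$ are candidates of the first kind. They satisfy $a_i\le p_i$, and Lemma 3(b) joins them.

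A forward step can be followed only by a forward or lateral step, and likewise for backward steps. A linear chain, or a cyclic chain containing a lateral step, thus splits into runs separated by lateral steps. Runs of length zero are allowed.

Realize each run as above. A lateral step then starts at a local parameter at most $1-r$ and ends on a later edge of the same arc. The gap is at least $r\ge\kappa$, so Lemma 3(b) applies.

*Realizing a forward cycle.* Now let $p_k=p_0$. Apply $\theta_1,\dots,\theta_k$ successively to $\lfloor p_0\rfloor$. By (5), the final value is at most $\lfloor p_0\rfloor$.

Suppose the value at some stage is zero. By monotonicity, going once round the cycle from that stage returns zero again. This gives a cyclic realization by candidates of the first kind.

Otherwise the edges form an itinerary of $\Theta$. By (5), $H(\lfloor p_0\rfloor)\le\lfloor p_0\rfloor-2\kappa$. So the point $y$ of the second kind exists, and it satisfies $y\le p_0$ and $H(y)\le y$. Put $a_0=y$ and $a_i=\theta_i(a_{i-1})$. Then (5) gives $a_i\le p_i$ and $a_k\le H(y)\le y$. Replacing $a_k$ by $y$ preserves all the inequalities needed for Lemma 3(b), and closes the cycle. ∎

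### Rational approximation with derivatives

**Lemma 9.** Let $W$ be a $C^1$ semi-algebraic function on $[-3,3]^n$. Suppose that $|W|$, $|\nabla W|$ and the Lipschitz constant of $\nabla W$ are at most $K\ge1$, given in binary. For any tolerance $\varepsilon$, one can compute $p,q\in\mathbb Q[\mathbf x]$ with $q>0$ and $\|p/q-W\|_{C^1([-2,2]^n)}\le\varepsilon$.

*Proof.* We first approximate outside a small set. We then remove that set by averaging translates.

*Values.* Let $U$ be any of $W,\partial_1W,\dots,\partial_nW$, and let $\zeta$ be a tolerance. Apply Lemma 8 to $U/K$. Up to a null set, the parts are determined by the signs of nonzero polynomials $F_i$, scaled so that $|F_i|\le1$. Polynomially many sign vectors occur. Following Newman [19], put
$$A(z)=\prod_{j=0}^k(z+2^{-j})^{2k},\qquad \varsigma(z)=\frac{A(z)-A(-z)}{A(z)+A(-z)}.$$
The denominator is positive on $\mathbb R$. For $2^{-k}\le z\le1$, one ratio $|z-2^{-j}|/(z+2^{-j})$ is at most $1/3$, and the others are at most $1$. Hence $\varsigma$ is within $2\cdot9^{-k}$ of the sign function for $2^{-k}\le|z|\le1$.

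Replace the indicator of each sign vector by the corresponding product $\prod_i(1\pm\varsigma(F_i))/2$. The multivariate Remez inequality [8] bounds the volume of $\{|F_i|<2^{-k}\}$ by
$$4n6^n\bigl(2^{-k}/\max|F_i|\bigr)^{1/\deg F_i}.$$
For polynomially large $k$, we obtain a rational function $R_U$ with positive denominator that is within $\zeta$ of $U$ outside a set of volume $\zeta$.

*Derivatives.* On each axis-parallel line, $R_U-U$ is Lipschitz. It has at most $N_0$ intervals of monotonicity, where $N_0$ is polynomial in the input size and $\log(1/\zeta)$. Its variation over the set where $|R_U-U|\le\zeta$ is therefore at most $2N_0\zeta$.

It follows that, outside a semi-algebraic set $E$ of volume $O(N_0\sqrt\zeta)$, all $n+1$ functions $R_U-U$ and their first partial derivatives are bounded by $\sqrt\zeta$. Compute a nonzero polynomial $F$, of degree $k_0\ge1$, that vanishes on $\partial E$.

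*Translates.* Let $\rho<1$ be a tolerance. Let $\mathcal V$ be the grid of mesh $h=\rho/(4nk_0^2)$ in $[-\rho,\rho]^n$. Choose $\zeta$ so that $\sqrt\zeta\le\rho^2$ and $\operatorname{vol}E<h^n$. This is possible because $N_0$ and $k_0$ grow only polynomially in $\log(1/\zeta)$.

Fix $\mathbf x\in[-2,2]^n$. Put $F_v=F(\mathbf x+v)$ and $F_*=\max_{v\in\mathcal V}|F_v|$. Let $\bar F>0$ be the maximum of $|F|$ on $\mathbf x+[-\rho,\rho]^n$. Markov's inequality gives $|\partial_iF|\le k_0^2\bar F/\rho$ on this cube. So $F$ varies by at most $\bar F/4$ on a grid cube, and $F_*\ge3\bar F/4$.

If $\mathbf x+v\in E$, then a grid cube containing this point meets $\partial E$, by the volume bound. Hence $|F_v|\le F_*/3$.

Define
$$w_v=\frac{F_v^{2m}}{\sum_{v'\in\mathcal V}F_{v'}^{2m}},\qquad R_v(\mathbf x)=R_W(\mathbf x+v)-\sum_iv_iR_{\partial_iW}(\mathbf x+v),\qquad R=\sum_{v\in\mathcal V}w_vR_v .$$
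The weights sum to one and satisfy
$$w_v\le(|F_v|/F_*)^{2m},\qquad|\nabla w_v|=O\bigl(m|\mathcal V|k_0^2/\rho\bigr)(|F_v|/F_*)^{2m-1}.$$
Moreover,
$$R-W=\sum_vw_v(R_v-W),\qquad \nabla(R-W)=\sum_vw_v\nabla(R_v-W)+\sum_v(R_v-W)\nabla w_v .$$

If $\mathbf x+v\notin E$, Taylor's formula gives $|R_v-W|=O(K\rho^2)$ and $|\nabla(R_v-W)|=O(K\rho)$.

For the remaining $v$, both quantities are at most the inverse of a tolerance, by (T2). Their terms carry a factor at most $3^{1-2m}$, so a polynomially large $m$ makes their total contribution at most $\rho$.

The $C^1$ error is thus $O(m|\mathcal V|^2k_0^2K\rho)$. Here $m$, $|\mathcal V|$ and $k_0$ are polynomial in the input size and $\log(1/\rho)$. A suitable tolerance $\rho$ makes the error at most $\varepsilon$. Putting the polynomially many summands over a common denominator gives $p/q$. ∎

### Proof of Theorem 1

If $S$ is empty, take $B=1$. Otherwise put $\Delta=\min(1,\operatorname{dist}(\cdot,S))$. Let $M\ge1$ bound $|f|$ and $|Df|$ on $[-3,3]^n$. Put $r=\delta/(20M)$ and $\lambda=r/100$.

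Let $\mathbf x\in X$ satisfy $r/4\le\Delta(\mathbf x)\le3r/4$. For $|z-\mathbf x|\le r/8$, let $y$ be a point of $S$ nearest to $z$, and put $\mathbf n=(z-y)/|z-y|$. Then $|y-\mathbf x|\le r$.

The trajectory of $f+\delta\mathbf n$ from $y$ stays in $S$ for a short time, so it cannot move closer to $z$. Thus $\langle\mathbf n,f(y)\rangle\le-\delta$, and hence $\langle\mathbf n,f(\mathbf x)\rangle\le-\delta/2$. So throughout this ball, $\Delta$ decreases at rate at least $\delta/2$ in the fixed direction $f(\mathbf x)$.

Consider
$$W(z)=\max_{|a|\le\lambda}\ \min_{|b|\le2\lambda}\Bigl[\Delta(z+a+b)+\frac{|b|^2}{4\lambda}-\frac{|a|^2}{2\lambda}\Bigr].$$
Since $\Delta$ is $1$-Lipschitz, the restrictions on $a,b$ do not change the value, and $|W-\Delta|\le\lambda$. Thus $W$ is a Lasry–Lions regularization, and it is $C^1$ with $(1/\lambda)$-Lipschitz gradient [15]. It can be computed by (T1).

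The formula uses only values of $\Delta$ within distance $3\lambda<r/8$. The rate of decrease therefore passes to $W$, giving $\mathcal LW(\mathbf x)\le-\delta/2$.

Use Lemma 9 to approximate $W$ by $p/q$ within $\lambda$ in $C^1$, and put $B=p-\frac r2q$. Then $B<0$ on $X_0$, where $\Delta=0$, and $B>0$ on $X_u$, where $\Delta\ge\delta$. At a zero of $B$ in $X$, we have $|\Delta-r/2|\le2\lambda$. Hence
$$\mathcal LB=q\,\mathcal L(p/q)\le q(-\delta/2+M\lambda)<0 .$$
∎

### Proof of Theorem 2

The time bound follows from Lemmas 1–6, (T1) and Theorem 1. None of these computations requires a certificate to exist.

*Soundness.* Suppose step 5 is reached. Then $S$ contains $X_0$ and misses $X_u^{\varepsilon_0}$. No arrow leaves $S$. So every arc of $\partial S$ inside $\operatorname{int}D$ lies in $\mathcal K$, and $f$ points into $S$ there with normal component at least $\mu$. For $|u|\le\delta$, a trajectory of $f+u$ inside $X^\delta$ can therefore leave $S$ only at one of finitely many points.

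Suppose such a trajectory exists. The set $S$ is the closure of its interior. By continuous dependence, an open set of initial points in $S$ also has trajectories that leave $S$ inside $X^\delta$. Almost all of them avoid the finitely many exceptional points, a contradiction. Thus $S$ is a $\delta$-robust invariant, and Theorem 1 applies.

*Completeness.* Suppose a $(d,\gamma)$-certificate exists. By Lemma 6, the chains of Lemma 4 have a realization contained in $\mathcal K$. The associated function $\chi$ is constant on each open piece and does not decrease along arrows. It equals $1$ on $X_0^{\varepsilon_0}$ and $0$ on $X_u^{\varepsilon_0}$. No piece in the latter open set is reachable, so $S$ misses it, and the algorithm does not return $\bot$. ∎

### Proof of Lemma 7

Gabrielov [12] proved the following bound. Along a nonsingular trajectory of a degree-$k$ field, a degree-$d$ polynomial either vanishes identically or has zeros of order at most
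$$2^{2n-1}\sum_{i=1}^n\bigl(d+(i-1)(k-1)\bigr)^{2n}.$$
A nondegenerate $B$ does not vanish at equilibria in $X$. So there is a polynomially bounded $m$ such that $B,\mathcal LB,\dots,\mathcal L^mB$ have no common zero in $X$. By (T2), $\max_{j\le m}|\mathcal L^jB|/j!$ is at least a tolerance $\nu$ on $X$. Cauchy estimates for the flow give $|\mathcal L^jB|/j!\le K^{j+1}$ on $X$ for all $j$, where $1/K$ is a tolerance.

Take $h\ll1$. For $\mathbf x\in X$, put $b(t)=B(\varphi_t\mathbf x)$ on $[0,h]$. A degree-$m$ polynomial bounded by $1$ on $[0,1]$ has coefficients of modulus at most $6^m$. So the order-$m$ Taylor polynomial of $b$ reaches $\nu(h/6)^m$ in modulus. Its remainder is at most $2K^{m+2}h^{m+1}$. Thus $\max|b|$ is at least a tolerance.

Put $w(t)=t(h-t)$. The Lipschitz constant of $b$ is at most the inverse of a tolerance. Hence both $\int|b|w$ and $\int|b|w\,|t-t_0|$ are at least a tolerance $\nu_1$, uniformly in $\mathbf x$ and $t_0\in[0,h]$.

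Define $\widehat B(\mathbf x)=\int_0^hbw$. By invariance, $\widehat B\le-\nu_1$ on $X_0$. Since $h\ll1$, we have $b>0$ for $\mathbf x\in X_u$, so $\widehat B\ge\nu_1$ there.

Suppose $|\widehat B(\mathbf x)|\le\nu_1/3$. By invariance, $b>0$ before some time $t_0$, and $b\le0$ after it. Both parts have weighted mass at least $\nu_1/3$, so $t_0$ is at least a tolerance away from $0$ and $h$.

The function $g=w'/w$ has derivative at most $-1$. Integration by parts gives
$$\mathcal L\widehat B=-\int_0^hbw\,\bigl(g-g(t_0)\bigr)-g(t_0)\widehat B\le-\nu_1+|g(t_0)|\,|\widehat B| .$$
So $\mathcal L\widehat B\le-\nu_1/2$ wherever $|\widehat B|$ is below a suitable tolerance.

Finally,
$$\widehat B=\sum_{j\ge0}\frac{\mathcal L^jB}{j!}\int_0^ht^jw(t)\,dt .$$
This series and its Lie derivative converge geometrically on $X$. Truncation after polynomially many terms gives a rational strict certificate of polynomial size. ∎

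### Proof of Corollary 1

By Lemma 7 and Theorem 1, each of the three hypotheses gives a rational strict certificate of size $(s+\ell)^{O(1)}$. By (T2), after scaling it is a $(k,2^{-k})$-certificate for some $k=(s+\ell)^{O(1)}$. Run Algorithm 1 with $d=k$ and $\gamma=2^{-k}$ for $k=1,2,\dots$, until it returns a polynomial. Theorem 2 gives correctness and the time bound. ∎
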